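# Sharp Limits on the Spectral Accuracy of Forward Sampling in Conditional Gaussian Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional Gaussian nonlinear system (CGNS) has a closed-form forward sampler, which generates hidden trajectories in real time with the filter distribution at every instant. Andreou and Chen observed numerically that these trajectories have the wrong autocorrelation function and power spectrum. This paper determines how much of this error is unavoidable for online samplers with the filter marginals, in statistical equilibrium and under the standard regularity conditions. Let $r$ be the fraction of the hidden variance that the filter leaves unexplained. The forward sampler puts at most a fraction $\sqrt{r(1-r)}$ of the variance at wrong frequencies, and its autocorrelation error obeys the same bound. CGNSs with one hidden variable show that no such sampler has a better worst-case guarantee in either metric. The sharp spectral bound for the best sampler falls to $\frac12(\sqrt{4r-3r^2}-r)$ for linear time-invariant systems and rises to $\frac12(\sqrt{4r-3r^2}+r)$ for arbitrary stationary systems. The worst cases over linear, conditional Gaussian, and arbitrary systems are therefore $1/3$, $1/2$, and $1$. For online estimators required only to have the correct total variance, we also find the exact worst-case trade-off between spectral error and pattern correlation.

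## 1 Introduction

Turbulent systems in geoscience and engineering are usually observed through a few of their variables, and data assimilation reconstructs the others. Many applications need whole trajectories with realistic memory, beyond accurate estimates at isolated times. Offline, a draw from the posterior on path space meets this need, because it has the same law as the hidden signal. In real time, each value must be issued before later observations can correct it.

Conditional Gaussian nonlinear systems (CGNSs) are a natural setting for this problem, since their posteriors are available in closed form despite nonlinear dynamics [1, 2]. Andreou and Chen [3] derived forward and backward samplers for CGNSs with correlated noise. They showed that the forward samples are consistent with the filter, and they split the autocorrelation function (ACF) of a sample into contributions from the posterior mean and the residual. In their triad experiment, the forward samples have visible errors in the ACF and the power spectrum [3, Section 4.2]. This leaves open how large the errors can be, and whether another online sampler could remove them.

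There are many other samplers to consider. Even in linear systems the filter marginals do not determine the particle dynamics. Taghvaei and Mehta [4] select one dynamics by optimal transport, and Abedi and Surace [5] parametrize a large family. A complementary line of work prescribes the law of the output path and minimizes a pathwise cost. It includes the perceptual Kalman filters of Freirich, Michaeli, and Meir [6], who showed that realistic dynamics can increase the mean-square error of an online estimate, and causal optimal transport [7]. To our knowledge, the smallest spectral error compatible with the filter marginals has not been determined, even for linear systems.

This paper computes the worst case of that error for stationary systems and wide-sense stationary samplers. The forward sampler of [3] turns out to be minimax optimal over CGNSs, at every level of filter accuracy. On linear systems it can be improved by an explicit sampler, which is optimal for each such system. Outside the conditional Gaussian class, every sampler with the filter marginals may misplace almost all the variance. In all three classes the worst-case error scales as the square root of the filter error: a filter that explains 99% of the variance can force about 10% of it to wrong frequencies.

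Section 2 defines the samplers and the error metrics. Section 3 presents the results, Section 4 solves a two-variable example, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 The Online Sampling Framework

### 2.1 Basic Concepts

A *stationary system* is a jointly stationary pair $(x(t),y(t))_{t\in\mathbb R}$ with continuous paths. The process $x$ is observed and has $k$ components, each a real number or an angle. The hidden process $y\in\mathbb R^l$ is centered, and $V=\mathbb E|y(t)|^2\in(0,\infty)$. With $\mathcal F^x_t=\sigma(x(s),s\le t)$, put

$$\mu(t)=\mathbb E[y(t)\mid\mathcal F^x_t],\qquad R(t)=\operatorname{Var}(y(t)\mid\mathcal F^x_t),\qquad e=y-\mu,\qquad r=\mathbb E|e(t)|^2/V.$$

We assume $0<r<1$. The number $r$ is the weight $\beta_2$ of [3, Theorem 3.8]. Its analogue for the smoother mean $\mu_{\rm s}(t)=\mathbb E[y(t)\mid\mathcal F^x_\infty]$ is denoted by $r_{\rm s}$.

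**Definition 2.1 (Online Estimators and Consistent Samplers).** An *online estimator* is a centered $\mathbb R^l$-valued process $(\hat y(t))_{t\ge0}$ with two properties:

1. $\hat y(t)$ is $\mathcal F^x_t\vee\sigma(U)$-measurable, for a random seed $U$ independent of $(x,y)$.
2. $(\hat y,\mu,e)$ is wide-sense stationary with continuous covariances.

It is a *consistent sampler* if $\hat y(t)$ and $y(t)$ also have the same conditional law given $\mathcal F^x_t$ for every $t$.

No linearity or Markov property is required. Consistent samplers always exist: apply a measurable quantile-type transform of the filter distribution to one uniform seed.

### 2.2 Conditional Gaussian Nonlinear Systems

A CGNS has the form

$$\begin{aligned}dx&=(\Lambda^x(x)y+f^x(x))\,dt+\Sigma^x(x)\,dW,\\ dy&=(\Lambda^y(x)y+f^y(x))\,dt+\Sigma^y(x)\,dW.\end{aligned}\tag{2.1}$$

Write $S^{ab}=\Sigma^a(\Sigma^b)^{\mathsf T}$ and

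$$A=\Lambda^y-S^{yx}(S^{xx})^{-1}\Lambda^x,\quad B=S^{yy}-S^{yx}(S^{xx})^{-1}S^{xy},\quad \Gamma=(\Lambda^x)^{\mathsf T}(S^{xx})^{-1}\Lambda^x.$$

A *stationary CGNS* is a stationary solution of (2.1) for which $y(0)$ is Gaussian given $\mathcal F_0^x$ and the regularity conditions of [1, Theorems 12.6–12.7] hold. It suffices that:

- $\Lambda^x$, $\Lambda^y$, and $(S^{xx})^{-1}$ are bounded;
- the noise coefficients are Lipschitz;
- the drift is smooth and of linear growth;
- fourth moments are finite.

Those theorems state that a conditionally Gaussian initial law, possibly degenerate, remains conditionally Gaussian, with

$$d\mu=(\Lambda^y\mu+f^y)\,dt+K\big(dx-(\Lambda^x\mu+f^x)\,dt\big),\qquad \dot R=AR+RA^{\mathsf T}+B-R\Gamma R.\tag{2.2}$$

Here $K=(S^{yx}+R(\Lambda^x)^{\mathsf T})(S^{xx})^{-1}$. A *linear system* means a stationary CGNS with constant noise coefficients and a linear, exponentially stable drift. In that case $R$ is constant.

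The forward sampler of [3, Theorem 3.1] is $\hat y_{\rm f}=\mu+\hat e_{\rm f}$, where

$$d\hat e_{\rm f}=(A-R\Gamma)\hat e_{\rm f}\,dt+(B+R\Gamma R)^{1/2}dW',\qquad \hat e_{\rm f}(0)=R(0)^{1/2}N.\tag{2.3}$$

Its seed consists of a Wiener process $W'$ and an independent standard normal vector $N$.

### 2.3 Temporal Error Metrics

For jointly wide-sense stationary processes, write

$$C_{uv}(s)=\mathbb E[u(t+s)^{\mathsf T}v(t)]=\int e^{i\omega s}\,F_{uv}(d\omega),\qquad \langle u,v\rangle=C_{uv}(0),\qquad \|u\|^2=\langle u,u\rangle.$$

Abbreviate $C_u=C_{uu}$ and $F_u=F_{uu}$. The total variation norm satisfies $\|F_{uv}\|_1\le\|u\|\|v\|$. The *spectral error* and the *ACF error* of an estimator are

$$D(\hat y)=\frac{\|F_{\hat y}-F_y\|_1}{2V},\qquad \mathcal E(\hat y)=\sup_s\frac{|C_{\hat y}(s)-C_y(s)|}{V}.$$

When $\|\hat y\|^2=V$, we have $D(\hat y)=(F_{\hat y}-F_y)_+(\mathbb R)/V$. This is the fraction of the variance that must be moved between frequencies to obtain the true spectrum. The ACF is the trace ACF of [3, Section 3.5].

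Let $D^*$ and $\mathcal E^*$ be the infima over all consistent samplers of a given system. A bound in terms of $r$ is *sharp* on a class if, for every $r_0\in(0,1)$, the class contains a sequence of systems along which $r\to r_0$ and the bound is attained in the limit.

Since the seed is independent of $x$, the law of $\hat y(t)$ given $\mathcal F^x_\infty$ equals its law given $\mathcal F^x_t$. Thus, given $\mathcal F^x_\infty$, the residual $\hat e=\hat y-\mu$ of a consistent sampler has mean zero and covariance $R(t)$ at time $t$. It follows that

$$F_{\hat y}=F_\mu+F_{\hat e},\qquad F_{\hat e}(\mathbb R)=rV,\qquad |C_{\hat e}(s)|\le\mathbb E\sqrt{\operatorname{tr}R(0)\operatorname{tr}R(s)}.\tag{2.4}$$

The first identity is the decomposition of [3, Theorem 3.8], and the inequality is the conditional Cauchy–Schwarz inequality. Our lower bounds use only these two conditional moments of a sampler.

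## 3 Optimal Spectral Accuracy of Online Sampling

Throughout, let

$$d_\pm(r)=\tfrac12\big(\sqrt{4r-3r^2}\pm r\big).$$

### 3.1 The Spectral Overshoot of the Filter Mean

The filter mean has less variance than the signal, but it can have more power at some frequencies. By (2.4), no residual can cancel this excess. Define the *overshoot* $\Theta=(F_\mu-F_y)_+(\mathbb R)/V$.

**Theorem 3.1 (Overshoot and Optimal Sampling).** In every stationary system, $\Theta\le d_-(r)$, and every consistent sampler satisfies

$$\Theta\le D(\hat y)\le\Theta+r.$$

If the filter is Gaussian with constant covariance $R$, then $D^*=\Theta$. This value is attained by

$$\hat y=\mu+R^{1/2}g,\tag{3.1}$$

where $g$ is a centered stationary Gaussian process independent of the system. Its coordinates are independent, have unit variance, and have spectral measure proportional to $(F_y-F_\mu)_+$.

*Proof.* By (2.4), $VD(\hat y)=(F_\mu-F_y+F_{\hat e})_+(\mathbb R)$, and $F_{\hat e}$ is a positive measure of mass $rV$. This gives the two-sided bound. The other assertions are Lemma 6.1 with $\eta^2=1-r$ and, for (3.1), $Q=R$. ∎

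### 3.2 Minimax Optimality of Filter-Based Forward Sampling

When $R$ is random, multiplication by $R^{1/2}$ changes the spectrum of $g$, and the argument for (3.1) no longer applies. The forward sampler has a different property: its residual has exactly the lagged covariances of the true filter error.

**Theorem 3.2 (Error of the Forward Sampler).** In every stationary CGNS, $\hat y_{\rm f}$ is a consistent sampler, and

$$F_y-F_{\hat y_{\rm f}}=2\operatorname{Re}F_{\mu e},\qquad C_y(s)-C_{\hat y_{\rm f}}(s)=\mathbb E[\mu(s)^{\mathsf T}e(0)]\quad(s\ge0).\tag{3.2}$$

Consequently,

$$\max\{D(\hat y_{\rm f}),\mathcal E(\hat y_{\rm f})\}\le\sqrt{(1-r)(r-r_{\rm s})}\le\sqrt{r(1-r)}.$$

The proof is in Appendix 6.2. Formula (3.2) identifies what the sampler misses: the present filter error is correlated with future filter means, while a simulated residual is not. Another sampler might try to compensate by giving its residual a different memory. The next theorem shows that in the worst case this gains nothing.

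**Theorem 3.3 (Matching Lower Bound).** The bounds

$$D^*\le\sqrt{r(1-r)}\qquad\text{and}\qquad \mathcal E^*\le\sqrt{r(1-r)}$$

are each sharp on stationary CGNSs. They remain sharp on CGNSs with one hidden variable, two observed variables (one an angle), smooth coefficients, and bounded, uniformly elliptic noise.

The proof is in Appendix 6.3. In the spectral example, a hidden amplitude first appears in a train of brief, nearly unobservable precursors. It is then measured and drives a visible response. The posterior variance almost vanishes between the precursors, so every consistent residual is confined to a neighborhood of a time lattice. The resulting aliasing stops it from favoring the frequencies of the true signal.

### 3.3 Pattern Correlation Versus Spectral Accuracy

One may instead give up the filter marginals and keep only the total variance. The cost can be measured by the pattern correlation

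$$\operatorname{Corr}(y,\hat y)=\frac{\langle y,\hat y\rangle}{\|y\|\|\hat y\|}.$$

As in [3, Theorem 3.7], we express it as a multiple $\eta$ of $\operatorname{Corr}(y,\mu)=\sqrt{1-r}$. Consistent samplers have $\eta=\sqrt{1-r}$. Set

$$d(r,\eta)=\tfrac12\Big(\sqrt{(1-\eta^2)^2+4r\eta^2}-(1-\eta^2)\Big),$$

so that $d(r,\sqrt{1-r})=d_-(r)$.

**Theorem 3.4 (Exact Worst-Case Trade-Off).** Fix $\eta\in(0,1]$. Let $D^*_\eta$ be the infimum of $D(\hat y)$ over online estimators with $\|\hat y\|^2=V$ and $\operatorname{Corr}(y,\hat y)\ge\eta\sqrt{1-r}$. In every stationary system,

$$D^*_\eta\le d(r,\eta).$$

This bound is sharp on linear systems with one observed variable, nondegenerate noise, and unrestricted hidden dimension.

The proof is in Appendix 6.4. Relaxing consistency slightly therefore helps only slightly on the hardest linear systems. At $r=0.01$, consistent samplers have correlation $0.99$, and the worst-case spectral error of the best one is $0.095$. Guaranteeing an error of $0.01$ requires lowering the correlation to about $0.71$.

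### 3.4 A Hierarchy of Model Classes

**Theorem 3.5 (Three Sharp Laws).** Each of the following bounds holds and is sharp on its class.

| Class | Bound on $D^*$ | Supremum over $r$ | Sampler meeting the bound |
|---|---|---|---|
| Linear systems | $d_-(r)$ | $1/3$ | the sampler (3.1) |
| Stationary CGNSs | $\sqrt{r(1-r)}$ | $1/2$ | the forward sampler |
| All stationary systems | $d_+(r)$ | $1$ | any consistent sampler |

For the forward sampler itself, the bound $D(\hat y_{\rm f})\le\sqrt{r(1-r)}$ is already sharp on linear systems.

The proof is in Appendix 6.5. The middle bound is the geometric mean of the other two.

The three rows reflect how far the posterior variance constrains the residual. A constant variance allows any residual spectrum. A conditional Gaussian structure always allows the spectrum of the true error. In general, a rapidly fluctuating variance can force the whole residual to frequencies where the signal has almost no power.

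## 4 Analytic Case Study: A Two-Variable Model with Correlated Noise

### 4.1 The Model

The sharp constants are approached through stiff or high-dimensional systems, but the square-root scaling already occurs with $k=l=1$. Consider

$$du=-u\,dt+\sqrt2\,dW,\qquad dx=-(x+\sqrt2u)\,dt+dW,\qquad y=\sqrt r\,u+\sqrt{2(1-r)}\,x.$$

Eliminating $u$ gives a linear system for $(x,y)$. It is the case $n=1$, $\delta=0$ of (6.5), with $u_0=u$ and $u_1=\sqrt2x$. The calculation there gives $V=1$, $\mu=\sqrt{2(1-r)}\,x$, and $R=r$. In the variable $\phi\in(0,2\pi)$ defined by $\omega=\cot(\phi/2)$, it also gives

$$F_y=\big(1+2\sqrt{r(1-r)}\cos\phi\big)\frac{d\phi}{2\pi},\qquad F_\mu=(1-r)\frac{d\phi}{2\pi},\qquad F_e=r\,\frac{d\phi}{2\pi}.$$

### 4.2 Comparison of the Samplers

The true ACF is $(1-2\sqrt{r(1-r)}\,|s|)e^{-|s|}$, whereas the forward samples have ACF $e^{-|s|}$. Integrating the spectra and using Theorem 3.1 gives

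$$D(\hat y_{\rm f})=\frac2\pi\sqrt{r(1-r)},\qquad D^*=\frac1\pi\Big(\sqrt{4r-5r^2}-r\arccos\sqrt{\tfrac{r}{4(1-r)}}\Big)\quad(r\le\tfrac45),$$

and $D^*=0$ for $r\ge4/5$.

| $r$ | Forward sampler | Best consistent sampler | Linear worst case $d_-(r)$ |
|---|---|---|---|
| $0.01$ | $0.063$ | $0.058$ | $0.095$ |
| $0.1$ | $0.191$ | $0.144$ | $0.254$ |
| $1/3$ | $0.300$ | $0.152$ | $0.333$ |

Changing the sampler helps when the filter is poor. When the filter is accurate, almost all of the forward sampler's spectral error is unavoidable.

## 5 Conclusion

For stationary CGNSs, the worst-case ACF and spectral errors of forward sampling are the price of producing the filter marginals online. The sampler of [3] is minimax optimal in both metrics. By Theorem 3.1, its spectral error is also within $r$ of the optimum on each individual system. The constants $1/3$, $1/2$, and $1$ measure what linearity and conditional Gaussianity are worth for this task.

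We have not determined the sharp bound on $\mathcal E^*$ for linear systems, or the sharp spectral bound for linear systems of a fixed dimension.

## 6 Appendix

### 6.1 Preliminary Results

Besides the filter equations (2.2), we use two classical theorems.

- **Sharpness of Hilbert's inequality** [8, Chapter IX]. The supremum of $\sum_{n,n'\ge1}\alpha_n\alpha_{n'}/(n+n')$ over finitely supported $\alpha\ge0$ with $\sum\alpha_n^2=1$ equals $\pi$.
- **The Hartman–Wintner theorem** [9]. A Toeplitz operator with a bounded real symbol has as its spectrum the closed interval between the essential infimum and the essential supremum of the symbol.

The first lemma fills a spectral deficit with independent noise. Filling a covariance deficit in this way is standard; see [6].

**Lemma 6.1 (Spectral Filling).** Let $0<\eta\le1$, $q=1-\eta^2$, and $c=\eta/\sqrt{1-r}$. Let $\rho=(F_y-c^2F_\mu)/V$ have Jordan decomposition $\rho_+-\rho_-$. Then $\rho_-(\mathbb R)\le d(r,\eta)$.

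Further, let $Q\succeq0$ be constant with trace $qV$. Let $g$ be an independent centered stationary Gaussian process with independent coordinates of spectral measure $\rho_+/\rho_+(\mathbb R)$; omit $g$ if $q=0$. Then $\hat y=c\mu+Q^{1/2}g$ satisfies

$$\|\hat y\|^2=V,\qquad \operatorname{Corr}(y,\hat y)=\eta\sqrt{1-r},\qquad D(\hat y)=\rho_-(\mathbb R).$$

*Proof.* We have $\rho(\mathbb R)=q$ and $V\rho=\operatorname{Re}F_{y-c\mu,\,y+c\mu}$. Also $\|y\pm c\mu\|^2=V(1+\eta^2\pm2\eta\sqrt{1-r})$. Hence $\|\rho\|_1\le\sqrt{q^2+4r\eta^2}$, and

$$\rho_-(\mathbb R)=\tfrac12(\|\rho\|_1-q)\le d(r,\eta).$$

The variance and correlation of $\hat y$ follow from independence. If $q=0$, the formula for $D$ is immediate. Otherwise,

$$(F_{\hat y}-F_y)/V=\rho_--\big(1-q/\rho_+(\mathbb R)\big)\rho_+.$$

Since $\rho_+(\mathbb R)\ge q$, the positive part of this measure is $\rho_-$. ∎

### 6.2 Proof of Theorem 3.2

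For linear systems, matching a simulated residual to the true error is the principle behind perturbed observations [10]. In a CGNS the coefficients depend on observations that are correlated with the error, so we use the usual state augmentation for fixed-point smoothing.

Let $\Psi(t',t)$ be the propagator of $A-R\Gamma$. Given $(x,y)$, equation (2.3) is linear with deterministic coefficients, and $R$ solves its covariance equation by (2.2). Thus $\hat e_{\rm f}(t)$ is conditionally $\mathcal N(0,R(t))$, and

$$\mathbb E[\hat e_{\rm f}(t+s)\hat e_{\rm f}(t)^{\mathsf T}]=\mathbb E[\Psi(t+s,t)R(t)],\qquad s\ge0.$$

Fix $t$ and condition on $\mathcal F^x_t$. Apply (2.2) to the hidden vector $(y(t'),y(t))$ for $t'\ge t$. Its coefficient matrices are $\operatorname{diag}(A,0)$, $\operatorname{diag}(B,0)$, and $\operatorname{diag}(\Gamma,0)$. The block $Z(t')=\operatorname{Cov}(y(t'),y(t)\mid\mathcal F^x_{t'})$ therefore solves

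$$\dot Z=(A-R\Gamma)Z,\qquad Z(t)=R(t).$$

Since $\mu(t)$ is $\mathcal F^x_{t+s}$-measurable,

$$\mathbb E[e(t+s)e(t)^{\mathsf T}]=\mathbb E[Z(t+s)]=\mathbb E[\Psi(t+s,t)R(t)].$$

So $\hat e_{\rm f}$ has the lagged covariances of $e$. It is also uncorrelated with $(\mu,e)$ at all lags. Hence $\hat y_{\rm f}$ is a consistent sampler, with $F_{\hat y_{\rm f}}=F_\mu+F_e$. Expanding $y=\mu+e$ and using $\mathbb E[e(s)^{\mathsf T}\mu(0)]=0$ for $s\ge0$ gives (3.2).

Finally, conditioning on $\mathcal F^x_\infty$ gives $F_{\mu e}=F_{\mu,\,\mu_{\rm s}-\mu}$. Both errors are therefore at most

$$\|F_{\mu e}\|_1/V\le\|\mu\|\,\|\mu_{\rm s}-\mu\|/V=\sqrt{(1-r)(r-r_{\rm s})}.\qquad ∎$$

### 6.3 Proof of Theorem 3.3

The device of revealing an amplitude after a value has been issued appears in the two-step example of [6]. For the spectral bound, we need a pulse for which a single test function ignores every consistent residual and captures almost all the precursor–response covariance.

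**Lemma 6.2 (Interlaced Pulses).** For each $\varepsilon>0$ there exist finitely supported real unit vectors $a,b\in\ell^2(\mathbb Z)$ and a real even trigonometric polynomial $m(\omega)=\sum_sm_se^{i\omega s}$ with $|m|\le1$, such that:

1. $a\ge0$ is supported on $j\le-2$, and $b$ is supported on $j\ge2$;
2. $\sum_ja_ja_{j+s}=0$ whenever $m_s\ne0$;
3. $\sum_{j,s}m_sa_jb_{j+s}\ge1-\varepsilon$.

*Proof.* Let $p(\omega)=\sum_{|j|\le J}p_je^{ij\omega}$ be a nonzero Fejér mean of $i\operatorname{sgn}(\sin\omega)$. Let $h$, with coefficients $h_n$, be a Fejér mean of

$$\sum_{n\ne0}\frac{e^{in\omega}}{\pi n}=i(1-\omega/\pi),\qquad 0<\omega<2\pi.$$

Both polynomials are odd, purely imaginary, and bounded in modulus by one. Their coefficients are real. As their degrees grow, $\|p\|_2=(\sum p_j^2)^{1/2}\to1$ and $h_n\to1/(\pi n)$.

Put $N=2J+1$ and $m(\omega)=p(\omega)h(N\omega)$. This function is real, even, and bounded by one. Its coefficients are $m_{Nn+j}=h_np_j$ for $|j|\le J$. They vanish on $N\mathbb Z$, because $p_0=0$.

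For a finitely supported nonnegative unit vector $(\alpha_n)_{n\ge1}$, set

$$a_{-Nn}=\alpha_n,\qquad b_{Nn+j}=\alpha_np_j/\|p\|_2\quad(|j|\le J),$$

with all other entries zero. Properties 1 and 2 hold, and the sum in property 3 equals

$$\|p\|_2\sum_{n,n'}h_{n+n'}\alpha_n\alpha_{n'}.$$

Choose $\alpha$ nearly extremal in Hilbert's inequality, and then take the two degrees large. ∎

The example will first be built with a deterministic clock. The next lemma makes the clock a diffusion, so that the system is uniformly elliptic.

**Lemma 6.3 (Noisy Clock).** Let $G,\Sigma$ be smooth $2\times2$ matrix functions on a circle. Suppose that $\Sigma$ is invertible, $G_{12}$ never vanishes, and $\dot v=G(t)v$ is exponentially stable. Consider

$$\theta(t)=\theta(0)+t+\sigma W_0(t),\qquad dv=G(\theta)v\,dt+\Sigma(\theta)\,dW,\qquad v=(z,y)^{\mathsf T},$$

where $\theta(0)$ is uniform, $W_0$ and $W$ are two-sided Wiener processes, and all three are independent. Let $x=(\theta,z)$.

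For small $\sigma>0$ this defines a stationary CGNS. As $\sigma\to0$, the variables $y(t)$, $e(t)$, and $\sqrt{R(t)}$ converge in $L^2$ to their values at $\sigma=0$, for each $t$.

*Proof.* Stability gives a smooth periodic $P\succ0$ with $P'+G^{\mathsf T}P+PG=-I$. If $\dot u=G(\theta(t))u$ and $H=u^{\mathsf T}P(\theta)u$, then

$$dH=\big(-|u|^2+\tfrac12\sigma^2u^{\mathsf T}P''u\big)dt+\sigma u^{\mathsf T}P'u\,dW_0.$$

For small $\sigma$, the drift of $H^2$ is at most $-cH^2$, with $c>0$ independent of $\sigma$. The propagator therefore satisfies $\mathbb E\|\Phi_\sigma(t,t')\|^4\le Ce^{-c(t-t')}$. Hence

$$v(t)=\int_{-\infty}^t\Phi_\sigma(t,t')\Sigma(\theta(t'))\,dW(t')$$

is a stationary solution. It is Gaussian given the clock and has finite fourth moments. Dominated convergence gives its $L^2$ convergence as $\sigma\to0$.

Given the clock up to time $t$, the path of $v$ up to $t$ is Gaussian. So the filter is Gaussian, $R$ depends only on the clock, and

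$$\dot R=2A(\theta)R+B(\theta)-\Gamma(\theta)R^2.$$

The functions $A,B,\Gamma$ are smooth and do not depend on $\sigma$, and $B,\Gamma>0$. For $\sigma=0$, the same equation follows by conditioning on $\theta(0)$.

A finite nonnegative solution on the whole line stays in a fixed compact subinterval of $(0,\infty)$. Indeed, backward in time a sufficiently large value blows up, and a sufficiently small one becomes negative.

Put $\ell=\log R$ and $c_1=\min\sqrt{B\Gamma}$. Then $\dot\ell=2A+Be^{-\ell}-\Gamma e^\ell$, and the derivative of the right side in $\ell$ is at most $-2c_1$. Thus

$$|\ell_\sigma(t)-\ell_0(t)|\le C\sigma\int_{-\infty}^te^{-2c_1(t-t')}|W_0(t')|\,dt'\longrightarrow0\quad\text{a.s.}$$

Since $R$ is bounded, $\sqrt{R(t)}$ converges in $L^2$.

Subtracting (2.2) from the equation for $y$ gives

$$de=(A-R\Gamma)e\,dt+n(\theta,R)\,dW$$

with a smooth row vector $n$. Moreover,

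$$A-R\Gamma=\tfrac12\dot\ell-\tfrac12(B/R+\Gamma R),$$

so its propagator satisfies $0<\Psi(t,t')\le Ce^{-c_1(t-t')}$. Therefore $e(t)=\int_{-\infty}^t\Psi(t,t')\,n\,dW(t')$, and dominated convergence applies again. ∎

**Proof of Theorem 3.3.** Fix $r_0\in(0,1)$, and let $a,b,m$ satisfy properties 1 and 2 of Lemma 6.2. By (2.4), every consistent sampler of a system with $l=1$ satisfies

$$\frac1V\int m\,d(F_y-F_{\hat y})\ \ge\ \mathcal J:=\frac1V\sum_s\Big(m_s\big(C_y(s)-C_\mu(s)\big)-|m_s|\,\mathbb E\sqrt{R(0)R(s)}\Big).\tag{6.1}$$

The quantity $\mathcal J$ depends only on the system.

*Step 1: the system.* Choose an integer $L$ such that $a$, $b$, and $(m_s)$ are supported in $[-L+2,L-2]$. Identify the circle of length $2L$ with $[-L,L)$. Let $\varphi\ge0$ be smooth and supported in $(-\frac14,\frac14)$, with $\int\varphi^2=1$. Put

$$\psi_-=\sqrt{r_0}\sum_ja_j\varphi(\cdot-j),\qquad \psi_+=\sqrt{1-r_0}\sum_jb_j\varphi(\cdot-j).$$

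Let $\chi_1,\chi_2\ge0$ be smooth with integral one, supported in $(-L,-L+1)$ and $(-1,1)$ respectively. For $\delta>0$, set

$$\kappa=\delta+\chi_1/\delta,\qquad \gamma=\delta^2+\chi_2/\delta.$$

Let $\theta(t)=\theta(0)+t$ with $\theta(0)$ uniform, and take the stationary solution of

$$\begin{gathered}d\xi=-\kappa(\theta)\xi\,dt+\sqrt{2\kappa(\theta)}\,dW_2,\qquad dz=\gamma(\theta)(\xi-z)\,dt+\delta\,dW_1,\\ y=(\psi_-(\theta)+\delta)\,\xi+\psi_+(\theta)\,z,\qquad x=(\theta,z).\end{gathered}\tag{6.2}$$

The amplitude $\xi$ is refreshed on the support of $\chi_1$ and copied into $z$ on the support of $\chi_2$.

*Step 2: the filter as $\delta\to0$.* Condition on $\theta(0)$; the estimates below are uniform in it. We have $\mathbb E\xi(t)^2=1$. If the phase stays in $[-L+1,L)$ between times $t$ and $t'$, then

$$e^{-2L\delta}\le\mathbb E[\xi(t)\xi(t')]\le1.\tag{6.3}$$

Solving for $z$ gives

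$$z(t)=\int_{-\infty}^t\gamma(\theta(t'))\,e^{-\int_{t'}^t\gamma}\,\xi(t')\,dt'+\delta\int_{-\infty}^te^{-\int_{t'}^t\gamma}\,dW_1(t').$$

The second term has variance at most $2L\delta^2/(1-e^{-2/\delta})$. The first is an average of $\xi$ with total weight one. If $\theta(t)\in[1,L)$, the times before the current passage through $[-L+1,L)$ have weight at most $e^{-1/\delta}$. By (6.3), $z(t)-\xi(t)\to0$ in $L^2$ at these phases.

Let $\bar\xi(t)=\mathbb E[\xi(t)\mid\mathcal F_t^x]$ and $\tau(t)=\mathbb E\bar\xi(t)^2\in[0,1]$. The posterior variance of $\xi$ is $1-\tau$, so the Riccati equation reads

$$\dot\tau=-2\kappa\tau+(\gamma/\delta)^2(1-\tau)^2.$$

On the phases $[-L,-1]$ we have $\gamma/\delta=\delta$. Hence $\tau\le e^{-2/\delta}+L\delta^2$ on $[-L+1,-1]$, which contains the support of $\psi_-$.

Now $e=(\psi_-+\delta)(\xi-\bar\xi)$. With remainders in $L^2$, the preceding estimates give

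$$e=\psi_-(\theta)\xi+o(1),\qquad y=(\psi_-+\psi_+)(\theta)\xi+o(1),\qquad \sqrt R\le\psi_-(\theta)+\delta.$$

*Step 3: the limit of $\mathcal J$.* Averaging over $\theta(0)$ gives $2LV\to1$ and $r\to r_0$. Property 2 forces $m_0=0$, so by symmetry it suffices to consider $s>0$ with $m_s\ne0$.

For such $s$, we have $C_y(s)-C_\mu(s)=\mathbb E[y(s)e(0)]$. If $\psi_-(\theta(0))\ne0$, the phase stays in $[-L+1,L)$ during $[0,s]$. Thus (6.3) and property 2 yield

$$2L\big(C_y(s)-C_\mu(s)\big)\to\sqrt{r_0(1-r_0)}\sum_ja_jb_{j+s},\qquad \mathbb E\sqrt{R(0)R(s)}\to0.$$

Since $a_jb_{j+s}=0$ for $s\le0$, it follows that

$$\mathcal J\longrightarrow2\sqrt{r_0(1-r_0)}\sum_{j,s}m_sa_jb_{j+s}.\tag{6.4}$$

*Step 4: passage to an elliptic CGNS.* Fix $\delta$. Since $\psi_-+\delta>0$, the map $(z,\xi)\mapsto v=(z,y)$ is a smooth periodic invertible linear change of variables. It turns (6.2) into

$$dv=G(\theta)v\,dt+\Sigma(\theta)\,dW,$$

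with $\Sigma$ invertible and $G_{12}=\gamma/(\psi_-+\delta)>0$. The homogeneous equation is exponentially stable, because the one for $(z,\xi)$ is triangular with $\kappa,\gamma>0$.

Keep these functions $G,\Sigma$ and replace the clock as in Lemma 6.3. For small $\sigma>0$ the result is a CGNS of the required type. Its values of $r$ and $\mathcal J$ are arbitrarily close to those of (6.2).

*Step 5: the two metrics.* Since $|m|\le1$, (6.1) gives $2D^*\ge\mathcal J$. Take $a,b,m$ from Lemma 6.2, and choose $\varepsilon$, then $\delta$, then $\sigma$ small. By (6.4), this produces a sequence with $r\to r_0$ and $\liminf D^*\ge\sqrt{r_0(1-r_0)}$.

For the ACF, let $a$ and $b$ be unit masses at $-2$ and $2$, and let $m(\omega)=\cos4\omega$. The left side of (6.1) is then the ACF difference at lag $4$, so $\mathcal E^*\ge\mathcal J$. The limit in (6.4) is $\sqrt{r_0(1-r_0)}$.

Theorem 3.2 supplies the matching upper bounds. ∎

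### 6.4 Proof of Theorem 3.4

Let $M$ be the linear filter with multiplier $\operatorname{sgn}(|\omega|-1)$, where $\operatorname{sgn}0=1$. It is self-adjoint and satisfies $M^2=I$. Only covariances enter the computations, so a process on $t\ge0$ may be replaced by a two-sided one with the same joint covariances. Write $\tilde e=e/\|e\|$ and $\tilde\mu=\mu/\|\mu\|$.

**Lemma 6.4 (Extremal Linear Systems).** Let $r_0\in(0,1)$, $\lambda\in(-1,1)$, and $\lambda'=\sqrt{1-\lambda^2}$. There is a sequence of linear systems with $k=1$ and nondegenerate noise along which $r\to r_0$ and

$$\|M\tilde e-\lambda\tilde e-\lambda'\tilde\mu\|\to0.$$

*Proof.* Let $M_0$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $\operatorname{sgn}(\cos\phi)$. It is real, self-adjoint, and unitary. By the Hartman–Wintner theorem, $\lambda$ lies in the spectrum of its compression to $\{j\le0\}$.

Take a real, finitely supported, unit approximate eigenvector $a$ of this compression. Since $\|M_0a\|=1$, the part of $M_0a$ on $\{j\ge1\}$ has norm close to $\lambda'$. Truncate and normalize that part to obtain $b$. In this way $\|M_0a-\lambda a-\lambda'b\|$ can be made arbitrarily small.

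Choose $n$ so that $a$ and $b$ are supported in $-n<j\le n$. For these indices, consider the classical Laguerre all-pass chain (see [11]), with an observation taken at its midpoint:

$$du_j=-\Big(u_j+2\sum_{j'<j}u_{j'}\Big)dt+\sqrt2\,dW+\delta\,dW_j,\qquad dx=-\Big(x+\sqrt2\sum_{j\le0}u_j\Big)dt+dW.\tag{6.5}$$

All the Wiener processes are independent. The drift is triangular with diagonal $-1$. Put $dw=dx+x\,dt$. Since $x(t)=\int_{-\infty}^te^{t'-t}dw(t')$, the increments of $w$ before $t$ generate $\mathcal F^x_t$.

First let $\delta=0$, and put $\zeta=i\omega$ and $\beta=(\zeta-1)/(\zeta+1)$. By induction on $j$, the transfer function from $\dot W$ to $u_j$ is $\sqrt2\beta^{j+n-1}/(\zeta+1)$. The one from $\dot W$ to $\dot w$ is $\beta^n$. As $|\beta|=1$, the process $w$ is a Wiener process, and the transfer function from $\dot w$ to $u_j$ is

$$\sqrt2\,\beta^{j-1}/(\zeta+1).$$

This function is strictly proper. Its only pole is $-1$ if $j\ge1$, and $+1$ if $j\le0$. Thus $u_j(t)$ is $\mathcal F^x_t$-measurable for $j\ge1$. For $j\le0$ it is an integral of future increments of $w$, and so is independent of $\mathcal F^x_t$.

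Under $\omega=\cot(\phi/2)$ we have $\beta=e^{i\phi}$, and $d\omega/(\pi(1+\omega^2))$ becomes the uniform measure $d\phi/2\pi$. Hence

$$F_{u_ju_{j'}}=e^{i(j-j')\phi}\,\frac{d\phi}{2\pi},\qquad \operatorname{sgn}(|\omega|-1)=\operatorname{sgn}(\cos\phi).$$

So the $u_j$ are orthonormal, and $M$ has the same matrix entries between them as $M_0$.

Put $c=\sqrt{r_0}\,a+\sqrt{1-r_0}\,b$. The scalar signal $y^0=\sum c_ju_j$ has

$$V=1,\qquad r=r_0,\qquad \tilde e=\sum a_ju_j,\qquad \tilde\mu=\sum b_ju_j.$$

Because $M$ and $M_0$ are unitary, expanding the squares gives

$$\|M\tilde e-\lambda\tilde e-\lambda'\tilde\mu\|=\|M_0a-\lambda a-\lambda'b\|.$$

For $\delta>0$, choose $j_0$ with $c_{j_0}\ne0$ and use the hidden vector

$$y=\Big(\sum_jc_ju_j,\ (\delta u_j)_{j\ne j_0}\Big).$$

This is an invertible change of coordinates, so $(x,y)$ is a linear system with nondegenerate noise. As $\delta\to0$, $y\to(y^0,0,\dots,0)$ in $L^2$.

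The filter means converge too. The filter at time zero is the orthogonal projection onto the range of the map $I_\delta:f\mapsto\int_{-\infty}^0f\,dw$, defined on $L^2(-\infty,0)$. The map $I_0$ is an isometry. Also $\|I_\delta-I_0\|=O(\delta)$, because $\dot w$ is perturbed by $\delta$ times a process with bounded spectral density. The projections $I_\delta(I_\delta^*I_\delta)^{-1}I_\delta^*$ therefore converge in norm. A diagonal choice of $a$, $b$, and $\delta$ completes the proof. ∎

**Proof of Theorem 3.4.** Lemma 6.1 gives the upper bound.

For sharpness, take the systems of Lemma 6.4, scaled so that $V=1$. From $M^2=I$ we obtain

$$M\tilde\mu=\lambda'\tilde e-\lambda\tilde\mu+o(1).$$

Since $y=\sqrt r\,\tilde e+\sqrt{1-r}\,\tilde\mu$,

$$\langle My,y\rangle=\lambda(2r_0-1)+2\lambda'\sqrt{r_0(1-r_0)}+o(1).$$

Every online estimator is orthogonal to $\tilde e$, because $\mathbb E[e(t)\mid\mathcal F_t^x\vee\sigma(U)]=0$. An estimator satisfying the constraints can therefore be written as

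$$\hat y=\eta'\tilde\mu+\Delta,\qquad \eta'\ge\eta,\qquad \Delta\perp\tilde\mu,\tilde e,\qquad \|\Delta\|^2=1-\eta'^2.$$

Then $\langle M\tilde\mu,\Delta\rangle=o(1)$, uniformly in the estimator. Hence

$$\langle M\hat y,\hat y\rangle\le-\lambda\eta'^2+1-\eta'^2+o(1)\le1-(1+\lambda)\eta^2+o(1).$$

With $q=1-\eta^2$, this yields

$$2D(\hat y)\ge\langle My,y\rangle-\langle M\hat y,\hat y\rangle\ge\lambda(2r_0-q)+2\lambda'\sqrt{r_0(1-r_0)}-q-o(1).\tag{6.6}$$

Choose $(\lambda,\lambda')$ parallel to $\big(2r_0-q,\,2\sqrt{r_0(1-r_0)}\big)$. This vector has length $\sqrt{q^2+4r_0\eta^2}$, so the right side of (6.6) tends to $2d(r_0,\eta)$. ∎

### 6.5 Proof of Theorem 3.5

The upper bounds follow from Theorems 3.1 and 3.2, since $d_+=d_-+r$. The middle row is sharp by Theorem 3.3. Elementary calculus gives the three suprema, at $r=1/3$, at $r=1/2$, and as $r\to1$.

*Linear systems.* A consistent sampler has $\eta'=\sqrt{1-r}$ in the preceding proof. This tends to $\eta=\sqrt{1-r_0}$, so (6.6) still holds and gives $D^*\to d_-(r_0)$.

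For the forward sampler, use Lemma 6.4 with $\lambda=0$. By (3.2),

$$D(\hat y_{\rm f})\ge\langle Me,\mu\rangle/V\longrightarrow\sqrt{r_0(1-r_0)}.$$

*Arbitrary stationary systems.* The estimate (6.6) also applies to the scalar Gaussian signals $y^0$ in the proof of Lemma 6.4. For them, $D^*=\Theta$ by Theorem 3.1. So for each $\varepsilon>0$ we may fix one with

$$y^0(t)=\int_{\mathbb R}\psi(t-t')\,dw(t'),\qquad V=1,\qquad r=r_0,\qquad \Theta\ge d_-(r_0)-\varepsilon.$$

On each half-line, $\psi$ is a polynomial times $e^{-|t|}$.

We add stochastic volatility. Let $x_2$ be an independent Ornstein–Uhlenbeck process with covariance $e^{-|s|}$. Observe $(x,x_2)$ and, for $\nu>0$, put

$$y(t)=\int_{\mathbb R}\psi(t-t')\,e^{\nu x_2(t')-\nu^2}\,dw(t').$$

The form of $\psi$ gives continuous paths. The filter mean is the part of this integral over $t'\le t$. Since $\mathbb Ee^{2\nu x_2-2\nu^2}=1$, the quantities $F_y$, $F_\mu$, $r$, and $\Theta$ are unchanged.

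The posterior variance is now $R(t)=f_\nu(x_2(t))^2$, where $f_\nu\ge0$ and

$$f_\nu(v)^2=\int_0^\infty\psi(-s)^2\exp\big(2\nu e^{-s}v-2\nu^2e^{-2s}\big)\,ds.$$

The exponential is at most $e^{v^2/2}$ and tends to zero as $\nu\to\infty$. Hence $f_\nu\to0$ pointwise. The norm of $f_\nu$ in $L^2$ of the standard Gaussian measure is $\sqrt{r_0}$, so $f_\nu\to0$ weakly in that space.

Let $H_j$ be the normalized Hermite polynomials. By (2.4) and Mehler's formula, for $s\ne0$,

$$|C_{\hat e}(s)|\le\mathbb E[f_\nu(x_2(0))f_\nu(x_2(s))]=\sum_{j\ge0}e^{-j|s|}\langle f_\nu,H_j\rangle^2\longrightarrow0.$$

This bound is the same for all consistent samplers and never exceeds $r_0$. Therefore, uniformly over samplers,

$$\int\frac{F_{\hat e}(d\omega)}{1+\omega^2}=\frac12\int e^{-|s|}C_{\hat e}(s)\,ds\longrightarrow0.$$

So $F_{\hat e}(\Omega)\to0$ uniformly for each bounded Borel set $\Omega$, and

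$$\liminf_{\nu\to\infty}D^*\ge(F_y-F_\mu)(\Omega).$$

The supremum of the right side over bounded $\Omega$ is

$$(F_y-F_\mu)_+(\mathbb R)=\Theta+r_0\ge d_+(r_0)-\varepsilon.$$

Letting $\varepsilon\to0$ proves sharpness of the last row. ∎
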